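# Storing each fact once without layer looping

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that answers a multi-hop question in one forward pass cannot return to weights it has already used. It therefore seems to need a fresh copy of its knowledge for every hop. Eyuboglu et al. (2024) conjectured that, without looping, $q$-hop queries over a knowledge graph with $T$ triples require $\Omega(qT)$ parameters. We show that one copy can suffice, even with logarithmic precision and with activations far too small to hold the graph.

For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. If a large graph has $E$ entities and $R$ relations, and $R^q\le E^\gamma$, then a standard transformer of dimension at most $E^\varepsilon$ answers every $q$-hop query exactly with $(3+o(1))T$ parameters. Only $(1+o(1))T$ parameters depend on the graph, and their total bit length is optimal to first order. Longer queries need only $O(T+qT\log R/\log E)$ parameters. With $E^\varepsilon$ blank tokens, the one-copy model can have depth $O(\log q)$ and keep the entire graph in a single weight matrix. The construction uses a sublinear number of parity checks to follow a path without ever using an intermediate entity as an address.

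## 1. Introduction

To name the birthplace of the author of a book, a language model must recall the author and then recall that person's birthplace. The answer to the first lookup is the address of the second. If the layer that holds the birthplace has already been passed, the second lookup appears to be impossible. Any fact may be needed at any hop, so the evident remedy is to store every fact once per hop.

This reasoning is a main argument for sharing weights across layers. Eyuboglu et al. (2024) show that a looped model answers $q$-hop queries from one copy of a knowledge graph, whereas their standard model uses $q$ copies. They prove an $\Omega(qT)$ lower bound for a restricted class of standard models and conjecture it in general. Johnston et al. (2025) make the same argument for two hops, and their measurements suggest that trained transformers do learn each fact twice. *Does a feed-forward model with a small, finite-precision state have to repeat its facts?*

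We prove that it does not. Our model stores the tail of each triple in exactly one weight, alongside $o(E)$ further weights that hold parity checks and routing hints. It reads $E^\varepsilon$ of these weights, at locations determined by the starting entity alone. From them it can decode the endpoint of any path of length up to $\gamma\log E/\log R$. For a random graph, the triples on the path after the first are almost never among those read.

The construction has two steps.

1. *Compose the relations in advance.* We describe a parallel network that computes the answers to all path queries by repeated doubling. Its output is much too large to store.
2. *Replay a small part of that computation at query time.* Each round of communication in the network is the sum of a local map and a low-rank map. We store only the low-rank part. The output of any one node can then be recovered from the inputs in a small Hamming ball around it.

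Our contributions are the following.

- We give a data structure that stores a graph once and answers multi-hop queries with $E^\varepsilon$ non-adaptive reads (Theorem 4.2).
- We implement it in a standard transformer with $O(\log E)$-bit weights and activations. This disproves the $\Omega(qT)$ conjecture at finite precision whenever $R=E^{o(1)}$ and $q\to\infty$ (Theorems 5.1 and 5.2).
- We show that, given blank tokens, a single MLP can supply the facts for all $q$ hops (Theorem 5.3).

These are asymptotic statements about what the architecture can represent. Appendix A discusses earlier work and the origins of the tools we use.

## 2. Preliminaries

We use the standard architecture of Eyuboglu et al. (2024, Appendix B.2). A model is a stack of $L$ layers with no shared weights. A layer maps $x\in\mathbb R^{N\times d}$ to $y+\mathrm{GLU}(y)$, where

$$y=x+\mathrm{softmax}\Big(\tfrac1{\sqrt d}(xW^Q)(xW^K)^\top+B\Big)xW^V,$$

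$$\mathrm{GLU}(y)=\big(\mathrm{ReLU}(yW^{\rm in}+b^1)\odot(yW^{\rm gate}+b^2)\big)W^{\rm out}.$$

As in that paper, the hidden width $d'$ may vary between layers, and the fixed attention bias $B$ is not counted as a parameter. Our biases are masks with entries $0$ and $-\infty$.

**Parameters.** We count every entry of every weight matrix and bias vector, including zeros. A layer thus has $3d^2+3dd'+2d'$ parameters.

**Precision.** A model has *logarithmic precision* if its weights, and all values computed on valid inputs, are exactly representable as fixed-point numbers with $O(\log E)$ bits. This prevents a model from carrying the graph through its layers inside a few very long numbers.

**Circuits.** A threshold circuit has Boolean gates of the form $\mathbf 1[\sum_i\pm z_i\ge t]$. Its size is its number of gates and wires. Parity, counting, comparison, and selection of an item by its index all have threshold circuits of constant depth and polynomial size (Chandra et al., 1984).

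Logarithms are base two. Asymptotic notation refers to $E\to\infty$ and is uniform in the graph, the number of relations and the number of hops. Implied constants may depend on the fixed exponents $\varepsilon$ and $\delta$.

## 3. Knowledge Graphs and Path Queries

**Knowledge graphs.** A graph has entities $0,\dots,E-1$ and $R\ge2$ relations. Relation $r$ is an arbitrary function $\pi_r$ from entities to entities, so there are $T=ER$ triples $(e,r,\pi_r(e))$. The matching graphs of Eyuboglu et al. are the case in which each $\pi_r$ is a permutation.

**Queries.** A $q$-hop query $(e,r_1,\dots,r_q)$ has answer $\pi_{r_q}(\cdots\pi_{r_1}(e)\cdots)$. We allow an extra symbol, *stay*, that denotes the identity function. Shorter queries are therefore included.

**Encoding.** A token is represented by the binary expansion of its number, with digits $\pm1$. The input has $N=q$ rows. Row $j$ contains the code of $r_j$, and row 1 also contains the code of $e$. The model must leave the code of the answer in a designated field of the last row. It generates no intermediate tokens, and it must be correct on every query.

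One-hop answers determine the graph. A family of models covering all graphs therefore needs at least $T\log E$ graph-dependent bits. For matching graphs it needs $R\log(E!)\ge T(\log E-2)$ bits.

## 4. Oblivious Stores

We first remove the dependence of each lookup on the previous one. Put $k=\lceil\log E\rceil$.

**Definition 4.1 (Oblivious store).** An *oblivious store for $\kappa$ hops* encodes each graph as a list of arrays, called *banks*, of $k$-bit cells. It comes with two threshold circuits:

- `Addr` maps the starting entity to one position in each bank.
- `Dec` maps a $\kappa$-hop query, together with the cells at those positions, to its answer.

A position past the end of a bank reads as zero. The bank lengths and both circuits depend only on $E$, $R$ and $\kappa$.

Tabulating all answers gives an oblivious store with at least $ER^\kappa$ cells. Reading the whole graph gives one with $T$ banks. Both costs can be avoided.

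**Theorem 4.2.** *For every $\delta>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $E$. If $\kappa\ge2$ and $R^\kappa\le E^\gamma$, there is an oblivious store for $\kappa$ hops in which:*

1. *There are at most $E^\delta$ banks.*
2. *Both circuits have size at most $E^\delta$ and depth $O(\log\kappa)$.*
3. *Exactly $T$ cells hold the tails $\pi_r(e)$, one cell per triple.*
4. *There are at most $E^{1-\gamma/\log^2\kappa}=o(E)$ other cells.*

To see where the saving comes from, consider $2^b$ nodes, indexed by $b$-bit strings, that all send messages to one another. A node's incoming messages depend on all $2^b$ nodes. We show that they can also be recovered from the *outgoing* messages of the nodes within Hamming distance $s$, given some parity checks. The checks are shorter than the total traffic by a factor of about $\exp(s^2/2b)$.

Over successive rounds the distances $s$ add, whatever nonlinear work the nodes do between rounds. The $i$th doubling stage handles about $R^{2^i}$ relation sequences. Compressing its traffic by that factor costs distance about $\sqrt{2^i\log R\cdot\log E}$. These costs form a geometric series, whose sum is a small multiple of $\log E$ when $R^\kappa\le E^\gamma$.

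## 5. Bounds on Model Size

Fix $\varepsilon\in(0,1]$. There is a $\gamma=\gamma(\varepsilon)>0$ for which the next three theorems hold for all sufficiently large $E$ and every graph.

**Theorem 5.1 (One copy).** *If $q\ge2$ and $R^q\le E^\gamma$, then a standard model with logarithmic precision, $d,L\le E^\varepsilon$, and at most $(3+o(1))T$ parameters answers all $q$-hop queries. At most $T+o(E)$ parameters depend on the graph, and each of these is a $\lceil\log E\rceil$-bit integer.*

The graph-dependent part has $(1+o(1))T\log E$ bits, which matches the lower bound for answering one-hop queries. The factor 3 appears because a GLU has three matrices of equal size and we keep data in only one of them.

Stacking such models handles queries of any length.

**Theorem 5.2 (Long queries).** *If $R\le E^{\gamma/2}$, then for every $q$ a standard model with logarithmic precision, $d\le E^\varepsilon$, and*

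$$O\!\left(T+qT\,\frac{\log R}{\log E}\right)$$

*parameters answers all $q$-hop queries.*

This is $o(qT)$ whenever $q\to\infty$ and $R=E^{o(1)}$. It is consistent with the restricted lower bound of Eyuboglu et al., whose layers must transform the current entity by applying stored products of relations. Our layers are not of that form.

The model of Theorem 5.1 is deep only because it visits the banks one after another. The reads are independent, so additional tokens can perform them in parallel.

**Theorem 5.3 (One knowledge layer).** *Let $q\ge2$ and $R^q\le E^\gamma$. Suppose the input may be padded with blank rows to a length of at most $E^\varepsilon$, and each row carries the binary code of its position. Then Theorem 5.1 holds with $L=O(\log q)$ and with all graph-dependent parameters in the matrix $W^{\rm out}$ of a single layer.*

The proofs are in Appendix B.

## 6. Conclusion

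The order of a transformer's layers does not force it to store its facts once per hop. At logarithmic precision and dimension $E^\varepsilon$, one copy of a graph supports $\Omega(\log E/\log R)$ hops.

Our constant $\gamma$ is very small, and the construction saves space only on extremely large graphs. We make no claim that gradient descent finds it, so it does not conflict with the duplication observed in trained models. We leave open whether the term $qT\log R/\log E$ can be reduced at this dimension and precision, and what happens when $R$ is a larger power of $E$. We also do not know whether one copy suffices when the model has only $O(q)$ layers and no blank tokens.

## A. Extended Related Work

**Multi-hop recall from weights.** The task, the architecture and the conjecture come from Eyuboglu et al. (2024). Wang et al. (2024) and Biran et al. (2024) relate failures of composition to the layers in which facts are available. Johnston et al. (2025) measure the associated loss of capacity.

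The closest later theory we know is that of Ravfogel et al. (2026). Without chain of thought, they give two constructions. One uses $q$ lookup layers, each of width $O(T)$. The other stores all $R^q$ answers in each entity's embedding. Their counting lower bound does not exceed the cost of one copy of the graph. Theorem 5.1 avoids both the factor $q$ and the factor $R^q$.

**Shortcuts in the activations.** Liu et al. (2023) and Sanford et al. (2024) compose functions in logarithmic depth. In those constructions, entire function tables are present in the activations. Our activations are too small to hold even one relation.

**Non-adaptive data structures.** An oblivious store is closely related to the common bits model of Valiant (1977). Corrigan-Gibbs and Kogan (2019) and Dvořák et al. (2021) connect lower bounds for non-adaptive data structures to circuit lower bounds. Pudlák et al. (1997) showed that advice can save a nearly logarithmic factor in related pointer problems. For our application, the number of reads must be a small power of $E$, one store must serve every relation sequence, and the decoder must be small and independent of the graph.

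**Tools.** Lemma B.2 is a form of the non-rigidity theorem of Dvir and Edelman (2017), with the sparse part confined to a Hamming ball. Their theorem builds on Croot et al. (2017) and follows Alman and Williams (2017). Babai et al. (2003) used a related splitting by degree for the generalized addressing function.

Our network combines reading by sorting (Nassimi and Sahni, 1981), routing through random waypoints (Valiant and Brebner, 1981), and pointer doubling (Wyllie, 1979). Lemma B.5 is a conflict-free memory layout in the tradition of Budnik and Kuck (1971), obtained by the usual greedy argument for linear codes. Our contribution is to replay the whole nonlinear doubling computation locally, and to derive the store and the model bounds from this.

## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 (**Exchange Networks**) defines the parallel computation used to prepare the store. Appendix B.3 (**Primitives**) shows how to replay such a computation locally, compose functions with it, and arrange tables in banks. Appendix B.4 (**Constructing the Store**) proves Theorem 4.2. Appendix B.5 (**Upper Bounds for Path Queries**) proves Theorems 5.1–5.3.

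### B.2. Exchange Networks

Fix a constant $g\ge2$, to be chosen from $\delta$. Set

$$b=\lfloor k/(g+1)\rfloor,\qquad m=gb,\qquad f=k-m.$$

Then $b\le f\le b+g$. A *node* is a vector $a=(a_1,\dots,a_g)\in\mathbb F_2^m$, divided into $g$ blocks of $b$ bits. Node $a$ *owns* the $2^f$ strings in $\{0,1\}^k$ that begin with $a$. We identify strings with integers, most significant bit first.

A *$j$-group* is a set of $2^b$ nodes that agree outside block $j$. For $v\in\mathbb F_2^b$, let $v^{(j)}\in\mathbb F_2^m$ have $v$ in block $j$ and zeros elsewhere.

**Definition B.1 (Exchange network).** Every node holds a state. A round with parameters $(j,w,h)$ has three steps.

1. Each $j$-group receives an $h$-bit *hint*, which may depend on the entire input to the network.
2. Each node $a$ applies a fixed *local map* to its address, its state and its group's hint. This produces a memory string and a message $M(a,v)\in\{0,1\}^w$ for every $v\in\mathbb F_2^b$.
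3. Message $M(a,v)$ is delivered to $a+v^{(j)}$. The new state of $a$ thus consists of its memory string and the messages $M(a+v^{(j)},v)$ for all $v$.

The round parameters, string lengths and local maps do not depend on the input.

### B.3. Primitives

Write $\eta(s)=2\exp(-s^2/2b)$.

**Lemma B.2 (Shift).** *Let $v\in\mathbb F_2^b$ and let $s\ge0$ be an integer. There are a set $Z_v\subseteq\mathbb F_2^b$ of vectors of Hamming weight at most $s$ and $\mathbb F_2$-linear maps $F_v,G_v$ such that $G_v$ outputs at most $\eta(s)2^b$ bits and*

$$\varphi(u+v)=\sum_{z\in Z_v}\varphi(u+z)+(F_vG_v\varphi)(u)\tag{1}$$

*for every $\varphi:\mathbb F_2^b\to\mathbb F_2$ and every $u$.*

*Proof.* Regard $\varphi$ as a multilinear polynomial. Define $(S_z\varphi)(u)=\varphi(u+z)$, and let $\partial_i$ be the sum of the identity and the shift by the $i$th unit vector. The operator $\partial_i$ deletes $u_i$ from a monomial containing it and sends every other monomial to zero. With $\partial_A=\prod_{i\in A}\partial_i$, we have

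$$S_v=\sum_{A\subseteq\operatorname{supp}v}\partial_A,\qquad \partial_A=\sum_{\operatorname{supp}z\subseteq A}S_z.$$

The terms with $|A|\le s$ therefore sum to $\sum_{z\in Z_v}S_z$ for some set $Z_v$ of vectors of weight at most $s$.

Let $\Delta$ be the sum of the remaining terms. It lowers degree by more than $s$. It therefore maps the monomials of degree at most $(b+s)/2$ into the span of those of degree less than $(b-s)/2$. Hence

$$\operatorname{rank}\Delta\le\sum_{i>(b+s)/2}\binom bi+\sum_{i<(b-s)/2}\binom bi\le\eta(s)2^b,$$

by Hoeffding's inequality. Factor $\Delta=F_vG_v$ through its image. ∎

**Proposition B.3 (Replay).** *Consider an exchange network with rounds $(j_t,w_t,h_t)$ for $t=1,\dots,n$. Choose integers $s_t\ge0$. Let $\rho=\sum_ts_t$, and let $U$ be the size of a Hamming ball of radius $\rho$ in $\mathbb F_2^m$.*

*For every execution, one can assign to each round $t$ and each $j_t$-group a record of fixed length at most*

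$$h_t+\eta(s_t)\,2^{2b}w_t$$

*bits, with the following property. The final state of any node $a$ is a fixed function of $a$, the initial states of the nodes within distance $\rho$ of $a$, and the records of the groups containing those nodes.*

*If the local maps have constant-depth threshold circuits of size at most $Y$, this function has a threshold circuit of depth $O(n)$ and size $(nUY)^{O(1)}$, with an absolute exponent.*

*Proof.* Fix a round $t$ and a $j_t$-group. Index the nodes of the group by their block $u=a_{j_t}$. For $v\in\mathbb F_2^b$ and $i\le w_t$, let $\varphi_{v,i}(u)$ be bit $i$ of the message with index $v$ produced by node $u$. Apply Lemma B.2 with $s=s_t$. The record consists of the group's hint and all the strings $G_v\varphi_{v,i}$. There are $2^bw_t$ such strings, which gives the stated length.

Node $u$ receives exactly the bits $\varphi_{v,i}(u+v)$. In (1), the last term is computable from the record. Each other term is an outgoing bit of a node in the same group, at distance at most $s_t$ from $u$. We can compute that bit by applying the local map to that node's address, its previous state and the recorded hint. The memory string of $u$ is computed in the same way.

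Thus a node's state after round $t$ is determined by its address, its group's record, and the previous states within distance $s_t$. By induction on $t$, the given data determine the states after round $t$ of all nodes within distance $s_{t+1}+\dots+s_n$ of $a$. The case $t=n$ is the first claim.

For the circuit, index nodes by their offsets from $a$, so that the wiring does not depend on $a$. At most $nU$ states are computed. Each uses at most $U$ copies of a local map, the fixed linear maps $F_v$, a selection of coordinate $u$ from their outputs, and the parities in (1). We have $2^bw_t\le Y$, since the local map outputs that many bits. Each state is therefore computed in constant depth and size polynomial in $UY$. ∎

**Proposition B.4 (Compose).** *Let $k$ be sufficiently large. Let $\alpha,\beta:\{0,1\}^k\to\{0,1\}^k$ be arbitrary, and suppose the owner of each $x$ holds $\alpha(x)$ and $\beta(x)$. There is an exchange network with $4g$ rounds, $w=O(k^2)$ and $h=O(2^bk)$ after which, for suitable hints, the owner of each $x$ holds $\beta(\alpha(x))$.*

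*The local maps are independent of $\alpha$ and $\beta$. They have constant-depth threshold circuits of size $(2^fk)^{O(1)}$, with an absolute exponent.*

*Proof.* **Packets.** For each $x$, its owner creates two packets:

- a *supply* with key $(x,0,x)$ and payload $\beta(x)$;
- a *request* with key $(\alpha(x),1,x)$ and an empty payload.

All keys are distinct. In lexicographic order, the last supply before the request of $x$ has payload $\beta(\alpha(x))$.

Put $\mu=2^{f+1-b}\le2^{g+1}$, so that each node creates $\mu2^b$ packets. Cut the sorted list of all packets into $2^m$ consecutive intervals of length $\mu2^b$. The *target* of a packet is the number of its interval, viewed as a node.

Each node $a$ labels its packets with elements $v\in\mathbb F_2^b$ in a fixed way, using each label $\mu$ times. Given a vector $\xi_a\in\mathbb F_2^m$, a packet with label $v$ is assigned the *waypoint* $\xi_a+(v,\dots,v)$. A packet carries its key, payload and waypoint, in $O(k)$ bits. Its origin can be read from its key.

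**Routing.** For $j=1,\dots,g$, round $j$ changes block $j$ of each packet's location to block $j$ of its waypoint. Round $g+j$ then changes block $j$ to that of its target. At the start of round $2g+1$, each request copies the payload of the last supply before it. In rounds $2g+1,\dots,4g$, all packets retrace their routes.

The following hints allow the nodes to carry this out.

- In round 1, the hint lists $\xi_a$ for every node of the group.
- In round $g+j$, all packets in a $j$-group have targets that begin with the group's first $j-1$ blocks. For each $u\in\mathbb F_2^b$, the hint gives the smallest key whose target begins with these blocks followed by $u$. Comparing a packet's key with these $2^b$ keys gives block $j$ of its target.
- In round $2g+1$, the hint gives, for each node of the group, the payload of the last supply before that node's interval, if there is one. The node holds every packet of its interval, so it can now fill its requests.

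Retracing needs only the waypoint and the origin. Every hint has $O(2^bk)$ bits.

**Message length.** Choose the vectors $\xi_a$ independently and uniformly. Every waypoint is then uniform, while the targets do not depend on this choice. Fix one of the first $2g$ rounds, a node $c$, and the message that leaves $c$ and sets the active block $j$ to $u$.

In round $j$, a packet uses this message exactly when its origin agrees with $c$ in blocks $j,\dots,g$ and its waypoint begins with $(c_1,\dots,c_{j-1},u)$. There are $\mu2^{jb}$ packets satisfying the first condition. Each satisfies the second with probability $2^{-jb}$.

In round $g+j$, a packet uses the message exactly when its target begins with $(c_1,\dots,c_{j-1},u)$ and its waypoint agrees with $c$ in blocks $j,\dots,g$. There are $\mu2^{(g-j+1)b}$ packets satisfying the first condition. Each satisfies the second with probability $2^{-(g-j+1)b}$.

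Let $X_a$ count the packets from origin $a$ that use the message. In both cases the $X_a$ are independent and $\sum_a\mathbb EX_a=\mu$. Also, using the message prescribes block $j$ of the waypoint, so $X_a\le\mu$. Since $2^y\le1+y$ on $[0,1]$,

$$\mathbb E\,2^{\sum_aX_a/\mu}\le\prod_a\big(1+\mathbb EX_a/\mu\big)<3.$$

By Markov's inequality, the message carries more than $2k\mu$ packets with probability at most $3\cdot4^{-k}$. The first $2g$ rounds have $2g2^{m+b}\le2g2^k$ messages in total. For large $k$, some choice of the $\xi_a$ therefore keeps every load at most $2k\mu$. The return trip has the same loads. Giving each message $2k\mu$ packet slots, each with an occupancy bit, yields $w=O(k^2)$.

**Local maps.** A node finds each packet's next message by comparisons and XORs. It finds the packet's slot by counting the packets with smaller keys that are bound for the same message. It finds the last supply before a request by pairwise comparisons of keys. Packets and payloads are then moved by selection. This is a constant number of the operations listed in Section 2, applied in parallel to $(2^fk)^{O(1)}$ bits. ∎

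**Lemma B.5 (Banks).** *Let $A\subseteq\mathbb F_2^{m'}$ be nonempty. Consider a table whose addresses form an initial segment of $\{0,1\}^{m'}$, with all other addresses reading as zero. Its cells can be divided among at most $|A|^2$ banks, without duplication or gaps, so that for every $a$ the addresses in $a+A$ belong to distinct banks. The bank of an address is determined by fixed parities of its bits, and its position is a fixed subset of its bits.*

*Proof.* Take a maximal subspace $C$ with $C\cap(A+A)=\{0\}$. Any vector outside $C+A+A$ could be adjoined to $C$, so there is no such vector. Hence $C$ has at most $|A|^2$ cosets. Use one bank per coset. Two distinct members of $a+A$ differ by a nonzero member of $A+A$, so they lie in different cosets.

Let $P$ be the set of positions at which some nonzero vector of $C$ has its leading 1. Gaussian elimination gives $|P|=\dim C$. Two distinct members of a coset first differ at a position in $P$. Restriction to $P$ is therefore an order-preserving bijection from each coset to $\{0,1\}^P$. Use this restriction as the position in the bank. The table's addresses then occupy an initial segment of each bank, and all other addresses fall past its end. ∎

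### B.4. Constructing the Store

*Proof of Theorem 4.2.* Choose $\theta\in(0,1/2)$ with binary entropy $H(\theta)\le1/g$, and set

$$\gamma=\Big(\frac{\theta}{80g}\Big)^2,\qquad \nu=\lceil\log\kappa\rceil,\qquad \lambda=\frac{2\gamma k}{\log^2\kappa}.$$

The hypothesis gives $2\le\kappa\le k$, so $\nu\le2\log\kappa$ and $\lambda\le2\gamma k$.

**The network.** Extend each stored relation to $\{0,1\}^k$ by setting $\pi_r(x)=0$ for $x\ge E$. The initial state of a node lists $\pi_r(x)$ for every $r$ and every $x$ it owns. The *stay* function needs no storage.

The network runs in stages $i=1,\dots,\nu$. After stage $i$, the owner of $x$ holds the endpoint from $x$ of every word of length $2^i$ over the relations and *stay*. There are

$$J_i=(R+1)^{2^i}$$

such words. Each is a concatenation of two words of length $2^{i-1}$. Stage $i$ therefore consists of $J_i$ parallel copies of Proposition B.4, with their messages and hints concatenated. It has $4g$ rounds, with $w=O(k^2J_i)$ and $h=O(2^bkJ_i)$. Since $R+1\le R^2$ and $2^\nu\le2\kappa$,

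$$\log J_\nu\le4\kappa\log R\le4\gamma k.\tag{2}$$

**The replay radius.** Apply Proposition B.3, using in every round of stage $i$ the radius

$$s(i)=\Big\lceil\sqrt{2b(\log J_i+\lambda)}\Big\rceil.$$

This choice gives

$$\eta(s(i))\le2\cdot2^{-\lambda}/J_i.\tag{3}$$

The numbers $\log J_i$ double from one stage to the next. By (2),

$$\sum_{i=1}^\nu\sqrt{\log J_i}\le\frac{2\sqrt{\gamma k}}{1-2^{-1/2}}\le7\sqrt{\gamma k}.$$

Also $\nu\sqrt\lambda\le3\sqrt{\gamma k}$ and $2b\le k$. The total radius therefore satisfies

$$\rho=4g\sum_{i=1}^\nu s(i)\le4g\nu+40gk\sqrt\gamma=4g\nu+\theta k/2\le\theta k$$

for large $k$, because $\nu\le2\log k$. The standard bound on the volume of a Hamming ball gives

$$U\le\sum_{i\le\theta k}\binom ki\le2^{H(\theta)k}\le2^{k/g}.\tag{4}$$

**The extra cells.** By (3), a record in stage $i$ has

$$O\big(2^bkJ_i+k^22^{2b-\lambda}\big)=O\big(k^22^{2b-\lambda}\big)$$

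bits. Here we used $J_i2^\lambda\le2^{6\gamma k}\le2^b$. The same expression bounds the number of cells in a record. There are $4g\nu$ rounds and $2^{m-b}$ groups in each. Since $m+b\le k$, all records together occupy $O(k^3E\,2^{-\lambda})$ cells.

Now $2^{\lambda/2}\ge2^{\gamma k/\log^2k}$, which eventually exceeds any constant multiple of $k^3$. For large $E$, the number of extra cells is therefore at most

$$E\,2^{-\lambda/2}\le E^{1-\gamma/\log^2\kappa}.$$

This is $o(E)$ because $\kappa\le k$.

**The banks.** Arrange the data in two kinds of tables.

- For each relation $r$ and suffix $y\in\{0,1\}^f$, one table holds $\pi_r(ay)$ at address $a$, for all $a$ such that the concatenation $ay$ is less than $E$. These addresses form an initial segment. Together these tables have exactly $T$ cells.
- For each round and each cell position within its records, one table holds that cell for every group. The address of a $j$-group is the common string of its nodes with block $j$ deleted.

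Let $a$ own the starting entity. In each table, the replay of $a$ needs only the addresses within distance $\rho$ of $a$, or of $a$ with one block deleted. These form a translate of a fixed set of at most $U$ vectors. Apply Lemma B.5 to every table. Each table becomes at most $U^2$ banks, and the replay needs at most one cell from each bank.

**The circuits.** For every needed address, `Addr` finds its bank by parity tests and outputs its position for that bank. Unused banks get position zero.

`Dec` repeats these tests to match the cells it receives with their addresses. It runs the circuit of Proposition B.3 to obtain the final state of $a$. It then pads the query with *stay* to length $2^\nu$ and selects the endpoint for that word and starting entity. Both circuits are independent of the graph and have depth $O(g\nu)=O(\log\kappa)$.

It remains to bound their sizes. The number of banks and both circuit sizes are at most a polynomial, of absolute degree, in $2^f$, $k$, $J_\nu$, $U$ and the number of rounds. By (2) and (4), each of these quantities is $O(2^{k/g})$. For large $E$, the number of banks and both sizes are thus at most $2^{C_0k/g}$, where $C_0$ does not depend on $g$. Choosing $g\ge2C_0/\delta$ makes this at most $(2E)^{\delta/2}\le E^\delta$. ∎

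### B.5. Upper Bounds for Path Queries

We use the coordinates of a row as integer registers, with all work registers initially zero. Setting $W^V=0$ turns attention off. A hidden unit then computes $\mathrm{ReLU}(\text{affine})\cdot(\text{affine})$, and $W^{\rm out}$ adds chosen multiples of this value to the registers. We need four operations.

1. **Affine updates.** Setting the ReLU factor to 1 adds an affine function to a register. One layer with $O(d)$ hidden units can therefore copy and clear registers.

2. **Circuits.** For integers $z$ and $t$,
$$\mathbf 1[z\ge t]=\mathrm{ReLU}(z-t+1)-\mathrm{ReLU}(z-t).$$
A threshold circuit thus needs one layer per level, with one register and two hidden units per gate. Operations 1 and 2 also convert between $\pm1$ codes and bits.

3. **Equality tests.** The Hamming distance from a bit vector $z$ to a fixed string $p$ is affine in $z$. Hence $\mathbf 1[z=p]=\mathrm{ReLU}(1-\operatorname{dist}(z,p))$ is the ReLU factor of a single hidden unit.

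4. **Unpacking.** Suppose $0\le z<2^{u+b'}$. The top $b'$ bits of $z$ are linear functions of the indicators $\mathbf 1[z\ge i2^u]$ for $1\le i<2^{b'}$. Subtracting $2^u$ times the sum of these indicators leaves $z\bmod2^u$. A $k$-bit integer can therefore be unpacked in $\lceil k/b'\rceil$ layers, each with $O(2^{b'})$ hidden units.

*Proof of Theorem 5.1.* Apply Theorem 4.2 with $\delta=\varepsilon/6$ and $\kappa=q$. Let the store have $\Lambda\le E^\delta$ banks and $T+T'$ cells, where $T'=o(E)$.

Put $D=2^{\lceil2\delta k\rceil}=\Theta(E^{2\delta})$. Cut each bank into *pages* of $D$ cells, filling its last page with zeros. The binary expansion of a position splits into a page number and an offset. Each row has a buffer of $D$ registers and $O(kE^\delta)$ other registers, so $d=(1+o(1))D$.

The model proceeds as follows.

1. **Gather the query.** For each $j\le q$, one layer has $W^Q=W^K=0$ and a mask that directs every row to row $j$. Its value matrix copies that row's input fields to empty work registers. Input fields are never overwritten. After these layers, all rows have the same work registers and perform the same computation.

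2. **Compute the positions.** Evaluate `Addr`.

3. **Read the banks.** Use two layers for each bank. The first, a *page layer*, has one hidden unit per page. That unit tests whether its page is the requested one, and its gate factor is 1. Its row of $W^{\rm out}$ contains the page's cells as integers, so the requested page is written to the buffer. If the page does not exist, the buffer stays zero. The second layer adds
$$\sum_{o<D}\mathbf 1[\text{offset}=o]\cdot\text{buffer}[o]$$
to a register reserved for this bank and clears the buffer. It has $2D$ hidden units.

4. **Decode.** Unpack the $\Lambda$ cells in parallel with $b'=\lceil\delta k/2\rceil$. This takes $O(1)$ layers of hidden width $O(E^{3\delta/2})$. Evaluate `Dec` and write the code of its output.

The answer is correct by Theorem 4.2. All attention weights that are used are 0 or 1, and we give the layers with $W^V=0$ the identity mask. All other weights and computed values are integers of magnitude $E^{O(1)}$. The model therefore has logarithmic precision.

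There are $L=O(q+\Lambda)=O(E^\delta)$ layers. Every layer other than a page layer has hidden width $O(d)$. The page layers together have at most $(T+T')/D+\Lambda$ hidden units. The parameter count is at most

$$(3d+2)\Big(\frac{T+T'}D+\Lambda\Big)+O(Ld^2)=(3+o(1))T+O(E^{5\delta})=(3+o(1))T.$$

For large $E$ we also have $d,L\le E^\varepsilon$. The only graph-dependent parameters are the $T+T'$ cells, each of which appears once in a page layer. ∎

*Proof of Theorem 5.2.* Put $\kappa=\lfloor\gamma\log E/\log R\rfloor$. Then $\kappa\ge2$ and $R^\kappa\le E^\gamma$. Stack $\lceil q/\kappa\rceil$ separate copies of the preceding construction for $\kappa$ hops.

Each copy gathers the next $\kappa$ relations from the input, with *stay* filling any missing places in the last copy. Every copy after the first takes its starting entity from the previous copy's output. Between copies, one affine layer moves that output into place and clears the other work registers. The dimension and precision are unchanged, and the parameter count is at most

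$$(3+o(1))\lceil q/\kappa\rceil\,T=O\!\left(T+qT\frac{\log R}{\log E}\right).\qquad∎$$

*Proof of Theorem 5.3.* Use the store and pages from the proof of Theorem 5.1. Let $N$ be the power of two with $E^\delta\le N<2E^\delta$. For large $E$, we have $\max(q,\Lambda)\le N\le E^\varepsilon$.

Set $W^Q=W^K=0$ and $B=0$, so that attention is uniform. A value matrix that copies a field with coefficient $N$ then gives every row the sum of that field over all rows. The attention weights $1/N$ are exactly representable with $O(\log E)$ bits.

1. Using its position code, row $j\le q$ writes the bits of $r_j$ into slot $j$ of an empty field. Row 1 also writes the starting entity into a separate slot. One summation gives every row the query.

2. Every row evaluates `Addr`. Row $i\le\Lambda$ selects the position for bank $i$.

3. A single page layer has one hidden unit for each pair of a bank and one of its pages. The unit tests both the row's position code and the requested page number. Row $i$ thereby receives the requested page of bank $i$.

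4. Row $i\le\Lambda$ selects its cell from the buffer, unpacks it, and writes its bits into slot $i$ of an empty field. A second summation gives every row all $\Lambda$ cells.

5. The model evaluates `Dec` and writes the code of the answer.

The slot assignments and selections of positions take constant depth and $O(kE^\delta)$ gates. Thus $d=(1+o(1))D$ as before, and now $L=O(\log q)$. The total number of pages is unchanged, so the same parameter bound holds. Every graph-dependent parameter lies in the matrix $W^{\rm out}$ of step 3. ∎
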